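# ON THE OPTIMAL ORDER OF CONVERGENCE OF PARALLEL ALGORITHMS FOR STRONGLY CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast a strongly convex function of $n$ variables with bounded, Lipschitz continuous Hessian can be minimized when the function and its gradient are evaluated at $p$ points per round. Let $m=\lfloor n/p\rfloor$. No method, deterministic or randomized, has worst-case R-order greater than $\sigma_m$, where $\sigma_0=2$, $\sigma_1=\sqrt3$, and for $m\ge2$ the number $\sigma_m>1$ solves $t^{m+1}(t-1)=2t-1$. A globally convergent parallel quasi-Newton method attains this order whenever $p$ divides neither $n+1$ nor $n+2$. The optimal order is also determined for every $p>n/2$, and two-sided bounds are given in the remaining cases. In contrast, for $n\ge3$, multi-directional algorithms that search along $p$ lines and keep only one result have a worst-case asymptotic speedup of at most $n/(n-2)$ over the best serial method, however large $p$ is.

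*Mathematics subject classification:* 65K05, 65Y05, 90C53.

*Key words:* Unconstrained minimization, Parallel quasi-Newton method, Order of convergence, Lower bound, Speedup.

## 1. Introduction

We consider the solution of the problem

$$\min_{x\in R^n} f(x)\tag{1.1}$$

on $p$ processors, when the dominant cost is the evaluation of $f$ and of its gradient $g$. The following assumption is in force throughout.

**Assumption 1.1.** *The Hessian $G(x)$ of $f$ is Lipschitz continuous, and $\mu I\preceq G(x)\preceq MI$ on $R^n$ for some constants $M\ge\mu>0$.*

The minimizer is denoted by $x^*$. None of the constants is assumed to be known.

Phua [11] proposed to compute several quasi-Newton directions, search along them simultaneously, and move to the lowest trial point. Phua, Fan and Zeng [12] reported large savings with such multi-directional algorithms. Xu and Yang [16] proved global and superlinear convergence for a class of them, and observed that the directions become almost identical near $x^*$. This observation raises two questions. Do these algorithms gain anything asymptotically from their processors? What is the most that any algorithm can gain?

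A *$p$-processor method* evaluates $f$ and $g$ at up to $p$ points in each round. The points are measurable functions of all earlier results and possibly of a random seed. Arithmetic is exact and is not counted. Let $r_k$ be the distance from $x^*$ to the nearest point evaluated in the first $k$ rounds. The method *attains the order* $\sigma>1$ if, for every $f$ satisfying Assumption 1.1, with probability one there is a $c>0$ such that

$$r_k\le\exp(-c\sigma^k)\quad\text{for all large }k.$$

Let $\rho(n,p)$ be the supremum of the attainable orders. A method of order $\sigma$ reaches accuracy $\epsilon$ within $\ln\ln(1/\epsilon)/\ln\sigma+O(1)$ rounds. The asymptotic speedup available from $p$ processors is therefore

$$S(n,p)=\frac{\ln\rho(n,p)}{\ln\rho(n,1)}.\tag{1.2}$$

For one equation in one unknown, parallel iterations were analysed by Miranker [9] and Rice [13]. Bounds on the order of arbitrary scalar methods were proved by Brent, Winograd and Wolfe [2], and recently by Colbrook [5], whose results include grouped evaluations without memory.

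In several variables, the closest work is that of Byrd, Schnabel and Shultz [3], [4]. They used spare processors to measure part of the Hessian in each iteration and analysed the convergence of the resulting methods. Liu, Chen and Luo [8] obtained explicit rates of the form $\exp(-ck^2)$ for block updates. Lower bounds for parallel convex optimization, such as those in [6], concern high dimensions and do not determine $\rho(n,p)$.

The known orders of secant-type methods typically come from an error recurrence $\epsilon_{k+1}=O(\epsilon_k\epsilon_{k-m})$. Its order is the root $\tau_m>1$ of

$$t^m(t-1)=1.\tag{1.3}$$

For example, the sequential secant method has order $\tau_n$ if its iterates stay in general position [10]. Kumada, Marumo and Takeda [7] obtain $\tau_{n-1}$ for a BFGS method that uses exact generalized eigenvectors of the Hessian. With $p$ gradients per round, the latest $n+1$ gradients reach back $m=\lfloor n/p\rfloor$ rounds. One might therefore expect that $\rho(n,p)=\tau_m$.

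We show that the answer is usually larger. Put $\sigma_0=2$ and $\sigma_1=\sqrt3$. For $m\ge2$, let $\sigma_m>1$ be the root of

$$t^{m+1}(t-1)=2t-1.\tag{1.4}$$

Writing this as $t^{m+1}=2+1/(t-1)$ shows that the root is unique and decreases with $m$. Comparison with (1.3) gives $\tau_m<\sigma_m<\tau_{m-1}$ for $m\ge1$.

| $m$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\tau_m$ | 2 | 1.618 | 1.466 | 1.380 | 1.325 |
| $\sigma_m$ | 2 | 1.732 | 1.559 | 1.438 | 1.365 |

Our main result, Theorem 5.1, states that $\tau_m\le\rho(n,p)\le\sigma_m$ always holds, and that

$$\rho(n,p)=\sigma_{\lfloor n/p\rfloor}\qquad\text{if }p\text{ divides neither }n+1\text{ nor }n+2.$$

It also gives $\rho(n,p)$ for all $p>n/2$. To our knowledge these are the first exact optimal orders for parallel minimization in several variables. Theorem 5.3 answers the first question: for $n\ge3$, the algorithms of [16] have worst-case order at most $\tau_{n-2}$, for every $p$.

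Equation (1.4) arises from two different errors. One is the distance $\epsilon_k$ from $x^*$ to the points of round $k$. The other is the distance $\delta_k$ from $x^*$ to their affine hull. Symmetry of the Hessian reveals the directions in which the error of a quasi-Newton step mainly lies, and the processors can be spread along those directions. This makes $\delta_k$ much smaller than $\epsilon_k$, and leads to

$$\epsilon_{k+1}\approx\delta_k\epsilon_{k-m},\qquad \delta_{k+1}\approx\delta_k\epsilon_{k-m+1}+\epsilon_k^2.\tag{1.5}$$

Section 2 describes algorithms that realize (1.5), and Section 3 proves their convergence. Section 4 proves lower bounds on the error of every method. The two sides are combined in Section 5, and Section 6 contains conclusions. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathcal B(x,R)$ for an open ball.

## 2. The Algorithms

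Let $m\ge1$. The algorithms use an integer $h\ge0$ and two numbers $\sigma,\beta$, chosen in one of the following ways:

- **(I)** $h=m$, $\sigma=\tau_m$, $\beta=1$.
- **(II)** For $m=1$: $h=0$, $\sigma=\sqrt3$, $\beta=2/\sqrt3$.
- **(III)** For $m\ge2$: $h=m-2$, $\sigma=\sigma_m$, $\beta=\sigma^2/(2\sigma-1)$.

A choice is *admissible* if

$$n\le(m+1)(p-1)+h.\tag{2.1}$$

We may assume equality in (2.1), since we can add variables $x'$ and minimize $f(x)+\|x'\|^2/2$. Define

$$\epsilon_k=\exp(-k-\sigma^k),\qquad\delta_k=\exp(-k-\beta\sigma^k).$$

**Lemma 2.1.** *For each of the choices (I)–(III), we have $\delta_k\le\epsilon_k$, the sequence $\epsilon_k^2/\delta_k$ is decreasing and at most $e^{-k}$, and*

$$\epsilon_{k+1}=O(e^{-k}\delta_k),\qquad \delta_k\epsilon_{k-m}=O(e^{-k}\epsilon_{k+1}),\tag{2.2}$$

$$\epsilon_k^2+\delta_k\epsilon_{k-m+1}=O(e^{-k}\delta_{k+1}),\tag{2.3}$$

$$\delta_k\,\epsilon_{k-h}^2/\delta_{k-h}=O(e^{-k}\delta_{k+1})\quad\text{if }h\ge1.\tag{2.4}$$

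*Proof.* After taking logarithms, it suffices to verify

$$1\le\beta=\sigma-\sigma^{-m},\qquad\beta\sigma\le2,\qquad\beta(\sigma-1)\le\sigma^{1-m},\tag{2.5}$$

together with $\beta(\sigma-1)\le(2-\beta)\sigma^{-h}$ when $h\ge1$. These relations are immediate for (I) and (II).

For (III), equation (1.4) gives

$$\sigma-\beta=\sigma^{-m},\qquad\beta(\sigma-1)=\sigma^{1-m}.\tag{2.6}$$

Also $\beta-1=(\sigma-1)^2/(2\sigma-1)>0$. Since $1<\sigma\le\sigma_2<1.6$, we have $\sigma^3-4\sigma+2<0$, which means $\beta\sigma<2$. The last condition reduces to $(2-\beta)\sigma\ge1$. This is equivalent to $(\sigma-1)(\sigma^2-3\sigma+1)\le0$, which holds as well. ∎

The local algorithm maintains a basis of $R^n$,

$$W_k=[U_{k-m},\dots,U_k,\ v_{k-h},\dots,v_{k-1}].$$

Each block $U_j$ consists of the $p-1$ difference directions of iteration $j$. The vectors $v_j$ are secant directions, which cost no extra evaluations. Empty blocks are omitted.

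With every column $w$ we store an approximation $y(w)$ to $G(x^*)w$ and an *accuracy tag* $a(w)$, defined by

$$a(u)=\epsilon_j\ \text{ for the columns }u\text{ of }U_j,\qquad a(v_j)=\epsilon_j^2/\delta_j.$$

**Algorithm 2.1.** A starting index $K>m+h$ and a point $x_K$ are given.

*Step 1. Initialization:* Set $W_K=I$. If $h\ge1$, extend the coordinate vectors $d_j=v_j$, $K-h\le j<K$, to a sequence $\{d_j\}$ of period $h$. If $h=0$, put $d_j=0$. For every column $w$ of $W_K$ outside $U_K$, calculate
$$y(w)=[g(x_K+\epsilon_Kw)-g(x_K)]/\epsilon_K.$$
Set $z_K=x_K+\delta_Kd_K$ and $k=K$.

*Step 2. Parallel evaluation:* In one round, evaluate $g$ at $z_k$ and at $z_k+\epsilon_ku$ for the $p-1$ columns $u$ of $U_k$. Put
$$y(u)=[g(z_k+\epsilon_ku)-g(z_k)]/\epsilon_k,$$
and collect these vectors in a matrix $Y_k$. If $h\ge1$ and $k>K$, put
$$y(v_{k-1})=[g(z_{k-1})-g(z_k)-Y_{k-1}t_{k-1}]/\delta_{k-1}.$$

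*Step 3. Hessian approximation:* Order the columns of $W_k$ by nondecreasing tag. Let $B_k$ be the symmetric matrix such that
$$\tilde w^TB_kw=\tilde w^Ty(w)\tag{2.7}$$
whenever $w$ equals or precedes $\tilde w$.

*Step 4. New point:* Set
$$x_{k+1}=z_k-B_k^{-1}g(z_k),\qquad z_{k+1}=x_{k+1}+\delta_{k+1}d_{k+1}.$$

*Step 5. New directions:* Write $W_k=[U_{k-m},F_k]$ and set
$$\Pi_k=F_k(F_k^TB_kF_k)^{-1}F_k^TB_k,\qquad U_{k+1}=(I-\Pi_k)U_{k-m}.$$
If $h\ge1$, let $t_k$ minimize $\|x_k-z_{k+1}-U_kt\|$, and set
$$v_k=(z_k-z_{k+1}-U_kt_k)/\delta_k.\tag{2.8}$$
Increase $k$ by one and go to Step 2.

The use of conjugate difference directions goes back to [3]. Rule (2.7) keeps the more accurate of two measurements of the same entry, and is related to Schnabel's symmetrization of multiple secant equations [14]. The shifts $\delta_kd_k$ keep the secant directions independent, so no general position assumption is needed.

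A restart procedure makes the method globally convergent.

**Algorithm 2.2.** An arbitrary initial point is given. Set $K=m+h+1$.

*Step 1. Descent:* From the lowest point found so far, apply steepest descent with Armijo backtracking until $\|g\|\le\delta_K^2$. Call the resulting point $x_K$.

*Step 2. Local phase:* Run Algorithm 2.1. Interrupt it if $W_k$ is singular, if $B_k$ is not positive definite, or if a gradient evaluated in its Step 2 has norm greater than $k\epsilon_k$.

*Step 3. Restart:* After an interruption, increase $K$ by one and go to Step 1.

## 3. Convergence of Algorithms 2.1 and 2.2

Write $A=G(x^*)$ and $\|w\|_A=(w^TAw)^{1/2}$. Assumption 1.1 gives

$$g(x)=A(x-x^*)+O(\|x-x^*\|^2).\tag{3.1}$$

**Lemma 3.1.** *Let Assumption 1.1 hold. If $K$ is sufficiently large and $\|x_K-x^*\|\le e^{-K/2}\delta_K$, then Algorithm 2.1 is well defined. For all $k\ge K$, the matrix $B_k$ is positive definite, and*

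$$\|x_k-x^*\|\le e^{-k/2}\epsilon_k,\qquad \operatorname{dist}(x_k-x^*,\operatorname{range}U_k)\le e^{-k/2}\delta_k,\tag{3.2}$$

$$|\det W_k|\ge\tfrac12,\qquad \|w\|_A\le2\sqrt M\ \text{ for every column }w\text{ of }W_k.\tag{3.3}$$

*Proof.* Both (3.2) and (3.3) hold at $K$. Suppose that they hold at $K,\dots,k$. The constants implied below are independent of $K$ and $k$. For $K\le j\le k$, the matrices $W_j$ and $W_j^{-1}$ are uniformly bounded, and $\|z_j-x^*\|\le2\epsilon_j$.

We first show that every column of $W_k$ satisfies

$$y(w)=Aw+O(a(w)).\tag{3.4}$$

For difference quotients this follows from (3.1). This includes the quotients in Step 1, whose tags are at least $\epsilon_K$. Now consider $v_j$ with $K\le j<k$. The vector $U_jt_j$ is an orthogonal projection of $x_j-z_{j+1}$, so $t_j=O(\epsilon_j)$. Hence

$$g(z_j)-g(z_{j+1})-Y_jt_j=A(z_j-z_{j+1}-U_jt_j)+O(\epsilon_j^2).$$

Division by $\delta_j$ gives (3.4).

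Put $E=B_k-A$. By (2.7), (3.4) and the symmetry of $E$, any two columns satisfy $\tilde w^TEw=O(\min\{a(w),a(\tilde w)\})$. Since $W_k^{-1}$ is bounded,

$$Ew=O(a(w))\quad\text{for every column }w\text{ of }W_k.\tag{3.5}$$

In particular $E=O(e^{-k})$. For large $K$, the matrix $B_k$ is therefore positive definite, and $B_k^{-1}$ and $(F_k^TB_kF_k)^{-1}$ are uniformly bounded.

By (3.2) we can write $z_k-x^*=U_kt+s$ with $t=O(\epsilon_k)$ and $\|s\|\le2\delta_k$. Equations (3.1) and (3.5) give

$$B_k(x_{k+1}-x^*)=E(z_k-x^*)+O(\epsilon_k^2)=Es+O(\epsilon_k^2).$$

Using symmetry once more, we obtain for every column $w$

$$w^TB_k(x_{k+1}-x^*)=(Ew)^Ts+O(\epsilon_k^2)=O(a(w)\delta_k+\epsilon_k^2).$$

By Lemma 2.1, the right-hand side is $O(e^{-k}\delta_{k+1})$ for the columns of $F_k$, and $O(e^{-k}\epsilon_{k+1})$ for those of $U_{k-m}$. Consequently

$$x_{k+1}-x^*=O(e^{-k}\epsilon_{k+1}),\qquad \Pi_k(x_{k+1}-x^*)=O(e^{-k}\delta_{k+1}).$$

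Since $(I-\Pi_k)W_k=[U_{k+1},0]$, the range of $I-\Pi_k$ equals that of $U_{k+1}$. Thus (3.2) holds at $k+1$ if $K$ is large.

It remains to prove (3.3). Replacing $U_{k-m}$ by $U_{k+1}$ subtracts combinations of the other columns, and so preserves the determinant. Since $I-\Pi_k$ is a $B_k$-orthogonal projection, it multiplies the $A$-norm of a column by at most $1+O(e^{-k})$. If $h\ge1$, then (2.8), (3.2) and (2.2) give

$$\|v_k-d_k\|=\frac{\operatorname{dist}(x_k-z_{k+1},\operatorname{range}U_k)}{\delta_k}\le e^{-k/2}+\frac{2\epsilon_{k+1}}{\delta_k}=O(e^{-k/2}).$$

Hence $v_k$ differs by $O(e^{-k/2})$ from the column $v_{k-h}$ that it replaces.

Accumulating these estimates from $W_K=I$, we find that $|\det W_{k+1}|=1+O(e^{-K/2})$, and that every column has $A$-norm at most $(1+O(e^{-K/2}))\sqrt M$. This proves (3.3) at $k+1$ for large $K$. ∎

**Theorem 3.2.** *Let Assumption 1.1 hold, and take an admissible choice among (I)–(III). From every initial point, Algorithm 2.2 attains the order $\sigma$ on $p$ processors.*

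*Proof.* Each descent phase is finite, and ends with $\|x_K-x^*\|\le\delta_K^2/\mu$. For large $K$, Lemma 3.1 therefore applies. The gradients evaluated in iteration $k$ are then $O(\epsilon_k)$, so no interruption occurs once $K$ is large enough.

Hence some local phase runs forever. In that phase the gradient test ensures that all points evaluated in iteration $k$ lie within $k\epsilon_k/\mu$ of $x^*$. Each iteration takes one round, and only finitely many rounds precede the first. ∎

When $m=0$, that is, $p\ge n+1$, the order $2$ is attained in the same way. Take $\epsilon_k=\delta_k=\exp(-k-2^k)$, and replace Algorithm 2.1 by Newton's method with a symmetrized forward difference Hessian of step $\epsilon_k$. If $\|x_k-x^*\|\le\epsilon_k$, then $x_{k+1}-x^*=O(\epsilon_k^2)=O(e^{-k}\epsilon_{k+1})$, and the restart argument applies.

## 4. Lower Bounds on the Error

As in [2], we use perturbations that move the solution without changing the data already observed. Here they are built into one random function, whose distribution does not depend on the method.

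Let $\mathcal Q$ be the space of polynomials of degree at most two on $R^n$, with the Euclidean norm of the coefficients. Fix a smooth function $\chi$ with $\chi(y)=1$ for $\|y\|\le1/2$ and $\chi(y)=0$ for $\|y\|\ge1$. Put $R_j=2^{-j}$. Let $\Gamma_j$ consist of the points of norm at most $2$ in the lattice $(R_j/(4\sqrt n))Z^n$. Define

$$f(x)=\frac12\|x\|^2+\kappa\sum_{j=1}^\infty\frac{R_j^3}{j^2}\sum_{c\in\Gamma_j}(\chi Q_{j,c})\Big(\frac{x-c}{R_j}\Big),\tag{4.1}$$

where the $Q_{j,c}$ are independent and uniformly distributed in the unit ball of $\mathcal Q$. The constant $\kappa>0$ is small and depends only on $n$ and $\chi$.

At each level $j$ the supports have bounded overlap. The derivatives of order $i\le3$ of that level are therefore bounded by $C\kappa j^{-2}R_j^{3-i}$. For small $\kappa$, every realization is a $C^3$ function with bounded third derivatives, and

$$\tfrac12I\preceq G(x)\preceq\tfrac32I.\tag{4.2}$$

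Thus Assumption 1.1 holds. The same is true of the partial sums.

Let $x_j^*$ minimize the partial sum containing the levels below $j$, so that $x_1^*=0$. For small $\kappa$,

$$\|x^*-x_j^*\|\le2\|g(x_j^*)\|\le C\kappa R_j^2\le R_j/8.$$

In particular $\|x_j^*\|\le1/8$. Let $c_j$ be a point of $\Gamma_j$ nearest to $x_j^*$, with ties broken by a fixed rule. Then $c_j$ depends only on the levels below $j$, and every realization satisfies

$$\|x^*-c_j\|\le R_j/4.\tag{4.3}$$

A *query* is a finite set or a line in $R^n$. Its *answer* is the restriction of $f$ and $g$ to it. A *strategy* chooses queries $X_1,X_2,\dots$, each as a measurable function of the preceding answers and of a seed independent of $f$. An affine function is called *normalized* if its gradient has norm one.

**Lemma 4.1.** *Fix a strategy, integers $k\ge0$ and $j\ge1$, and numbers $\eta>0$ and $0<\delta\le R=R_j$. Put $Z=X_1\cup\dots\cup X_k$. Let the normalized affine functions $\ell,\tilde\ell$ and the number $b$ be measurable functions of the seed and the first $k$ answers. For the function (4.1), each of the following events has probability at most $C\eta$, where $C$ depends only on $n$, $\chi$ and $\kappa$:*

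*(i) $Z\cap\mathcal B(x^*,2R)=\emptyset$ and $|\tilde\ell(x^*)-b|\le\eta^2j^{-2}R^2$;*

*(ii) $\ell=\tilde\ell=0$ on $Z\cap\mathcal B(x^*,2R)$, $\ |\ell(x^*)|\ge\delta$, and $|\tilde\ell(x^*)-b|\le\eta^2j^{-2}R\delta$.*

*Proof.* We may assume $\eta<1$. Put $c=c_j$, and condition on the seed and on all polynomials except $Q=Q_{j,c}$. Since $c$ depends only on lower levels, $Q$ remains uniform in the unit ball.

Call $q\in\mathcal Q$ *invisible* if $(\chi q)((x-c)/R)$ and its gradient vanish on $Z$. Once a query is fixed, its answer is an affine function of $Q$. Conditioning a uniform distribution on an affine function gives the uniform distribution on a section. By induction on $k$, given the first $k$ answers, $Q$ is therefore uniform on the section of the ball by a translate of the space of invisible polynomials. This is the usual treatment of adaptive linear information; compare [15].

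Suppose that $q$ is invisible, is determined by the data on which we have conditioned, and satisfies $C^{-1}\le\|q\|\le C$. Condition further on the chord $\{Q_0+tq\}$ of the unit ball that contains $Q$. Then $t$ is uniform on an interval of bounded length. The chord has length at least $2(1-\|Q\|)$, so chords shorter than $2\eta$ have total probability at most $\Pr(\|Q\|>1-\eta)\le C\eta$. It therefore suffices to show that the event in question meets each chord in a set of $t$-length $O(\eta^2)$.

Let $x(t)$ be the minimizer along a chord, and let $G$ be the Hessian there. By (4.3), $x(t)$ stays where the cutoff equals one. Differentiating the equation $g(x(t))=0$ gives

$$\dot x=-\kappa j^{-2}R^3\,G^{-1}\nabla_x\big[q((x-c)/R)\big].\tag{4.4}$$

Write $\nu=\nabla\ell$, $\tilde\nu=\nabla\tilde\ell$, $\xi(t)=\ell(x(t))$, $\zeta(t)=\tilde\ell(x(t))$ and $\gamma=\kappa j^{-2}R$. Note that $\mathcal B(c,R)\subset\mathcal B(x^*,2R)$. We distinguish two cases, both determined by the conditioning data.

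*Case 1: $Z$ misses $\mathcal B(c,R)$.* Then $q(y)=\tilde\nu^Ty$ is invisible, and (4.2) and (4.4) give $|\dot\zeta|\ge\frac23\gamma R$. This proves (i). Since $\delta\le R$, it also covers the part of (ii) that falls under this case.

*Case 2: $Z$ meets $\mathcal B(c,R)$, and $\ell=\tilde\ell=0$ on the intersection.* Then $|\ell(c)|,|\tilde\ell(c)|\le R$. The polynomials

$$q_1(y)=R^{-2}(\ell\tilde\ell)(c+Ry),\qquad q_2(y)=R^{-2}\tilde\ell(c+Ry)^2$$

are invisible. Their norms lie between positive constants depending only on $n$.

On the part of (ii) where $|\tilde\ell(x^*)|\le|\ell(x^*)|/10$, we use chords parallel to $q_1$. Here

$$\dot x=-\gamma G^{-1}(\xi\tilde\nu+\zeta\nu),\qquad |\dot\xi|+|\dot\zeta|\le4\gamma(|\xi|+|\zeta|).$$

If a chord meets this part of the event, Gronwall's inequality shows that, for small $\kappa$, we have $|\xi|\ge\delta/2$ and $|\zeta|\le|\xi|/6$ on the whole chord. Hence

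$$|\dot\zeta|\ge\gamma\big(\tfrac23|\xi|-2|\zeta|\big)\ge\gamma\delta/6.$$

On the remaining part, $|\tilde\ell(x^*)|\ge\delta/10$, and we use chords parallel to $q_2$. Now $\dot\zeta=-2\gamma\zeta\,\tilde\nu^TG^{-1}\tilde\nu$. On a chord that meets this part, we obtain $|\zeta|\ge\delta/20$, and hence $|\dot\zeta|\ge\gamma\delta/15$.

In both situations $\zeta$ is monotone. The inequality $|\zeta-b|\le\eta^2j^{-2}R\delta$ thus confines $t$ to an interval of length $O(\eta^2)$. ∎

To cover methods that select among several trial points, we allow strategies to branch. A *branching family* consists of strategies with a common seed, indexed by the sequences $\omega\in\{1,\dots,J\}^{\mathbb N}$ for a fixed $J$, whose first $k$ queries depend on $\omega$ only through $\omega_1,\dots,\omega_k$. A single strategy is the case $J=1$.

**Theorem 4.2.** *Suppose that a branching family is of one of the following types, and define $m$ and $\sigma$ accordingly.*

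*(a) Every query has at most $p$ points. Put $m=\lfloor n/p\rfloor$ and $\sigma=\sigma_m$.*

*(b) Every query has at most $p$ points, and $n=2p-1$. Put $m=1$ and $\sigma=\tau_1$.*

*(c) Every query is a line that meets the preceding line, and $n\ge3$. Put $m=n-2$ and $\sigma=\tau_m$.*

*Then for the function (4.1), with probability one there is a finite $C$ such that*

$$\operatorname{dist}(x^*,X_k)\ge\exp(-C\sigma^k)\quad\text{for all }k\text{ and all }\omega.$$

*Proof.* Fix $\omega$ for the moment. Put $X_i=\emptyset$ for $i\le0$, and $r_k=\operatorname{dist}(x^*,X_1\cup\dots\cup X_k)$. If $m\ge1$, we choose normalized affine functions $\ell_k$ that vanish on $X_{k-m+1},\dots,X_k$, as follows.

In case (a), these queries contain at most $mp\le n$ points, so such a function exists.

In case (b), the direction spaces of the affine hulls of $X_k$ and $X_{k+1}$ have total dimension at most $2p-2<n$. Hence some normalized $\tilde\ell_k$ vanishes on $X_k$ and has a constant value $b_k$ on $X_{k+1}$. Put $\ell_{k+1}=\tilde\ell_k-b_k$.

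In case (c), any $m+1=n-1$ consecutive lines lie in a hyperplane. Choose $\ell_{k+1}$ to vanish on $X_{k-m+1},\dots,X_{k+1}$, and put $\tilde\ell_k=\ell_{k+1}$ and $b_k=0$.

These choices can be made measurably by Gaussian elimination. In each case $\ell_{k+1}$ is determined by the seed and the first $k$ answers. If $m=0$, all conditions involving $\ell_k$ below are omitted.

With probability one,

$$r_k>0\quad\text{and}\quad\ell_k(x^*)\ne0\qquad\text{for all }k\ge1.\tag{4.5}$$

Indeed, if $r_k>0$, then $r_k\ge2R_j$ for some $j$. Letting $\eta\to0$ in Lemma 4.1(i) shows that $x^*$ almost surely avoids any hyperplane determined by the first $k$ answers. The set $X_{k+1}$ and the zero set of $\ell_{k+1}$ lie in finitely many such hyperplanes, so (4.5) follows by induction.

Let $\beta=\sigma-\sigma^{-m}$. This equals $1$ in cases (b) and (c) and when $m=0$. Otherwise it has the value in (II) or (III). For $T\ge1$ define

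$$\bar\epsilon_k=e^{T(k-\sigma^k)},\qquad\bar\delta_k=e^{T(k-\beta\sigma^k)},\qquad\theta_k=e^{-T(k-m-1)}.$$

Then

$$\bar\epsilon_{k+1}=\theta_k\bar\delta_k\bar\epsilon_{k-m}.\tag{4.6}$$

In case (a), identity (2.6) for $m\ge2$ and the identity $\beta\sigma=2$ for $m=1$ also give

$$\bar\delta_{k+1}\le\theta_k\bar\delta_k\bar\epsilon_{k-m+1}\quad(m\ge2),\qquad \bar\delta_{k+1}\le\theta_k\bar\epsilon_k^2\quad(m=1).\tag{4.7}$$

Fix $k_0\ge m+2$, independently of $T$, so that $\bar\epsilon_i<1$ and $\bar\epsilon_{i+1}\le\bar\epsilon_i/4$ for $i\ge k_0-m$. For $k\ge k_0$, let $\mathcal E_k$ be the event

$$r_i\ge\bar\epsilon_i\quad(k_0-m\le i\le k),\qquad|\ell_k(x^*)|\ge\bar\delta_k.$$

We estimate $\Pr(\mathcal E_k\setminus\mathcal E_{k+1})$. For $k-m\le i\le k$, applying Lemma 4.1 *at index $i$* will mean taking

$$\bar\epsilon_i/4<R=R_j\le\bar\epsilon_i/2,\qquad\eta=4j\sqrt{\theta_k}.$$

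Then $j\le CT2^k$. On $\mathcal E_k$, the ball $\mathcal B(x^*,2R)$ misses $X_1,\dots,X_i$. Part (ii) will be used only with $i<k$, with $\ell=\ell_k$, and with $\delta=\bar\delta_k\le\bar\epsilon_i/4<R$.

Consider case (a) with $m\ge1$. On $\mathcal E_k$, the event $\mathcal E_{k+1}$ can fail in two ways.

1. Some $x\in X_{k+1}$ has $\|x-x^*\|<\bar\epsilon_{k+1}$, and hence $|\ell_k(x^*)-\ell_k(x)|<\bar\epsilon_{k+1}$. By (4.6), this is covered by part (ii) at index $k-m$, with $\tilde\ell=\ell_k$ and $b=\ell_k(x)$.
2. We have $|\ell_{k+1}(x^*)|<\bar\delta_{k+1}$. Take $\tilde\ell=\ell_{k+1}$ and $b=0$, and use (4.7). If $m\ge2$, both $\ell_k$ and $\ell_{k+1}$ vanish on $X_{k-m+2},\dots,X_k$, so part (ii) applies at index $k-m+1$. If $m=1$, part (i) applies at index $k$.

If $m=0$, then (4.6) reads $\bar\epsilon_{k+1}=\theta_k\bar\epsilon_k^2$. For each $x\in X_{k+1}$ we apply part (i) at index $k$, with $\tilde\ell$ the first coordinate and $b=\tilde\ell(x)$.

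In cases (b) and (c), we have $\operatorname{dist}(x^*,X_{k+1})\ge|\ell_{k+1}(x^*)|$ and $\bar\delta_{k+1}=\bar\epsilon_{k+1}$. Failure therefore requires $|\tilde\ell_k(x^*)-b_k|<\bar\epsilon_{k+1}$. By (4.6), this is covered by part (ii) at index $k-m$.

In all cases we obtain

$$\Pr(\mathcal E_k\setminus\mathcal E_{k+1})\le CT2^ke^{-T(k-m-1)/2},$$

with $C$ independent of $T$, $k$ and $\omega$. As $\omega$ varies, there are at most $J^{k+1}$ such events for each $k$, and

$$\sum_{k\ge k_0}J^{k+1}\,CT2^ke^{-T(k-m-1)/2}\longrightarrow0\qquad(T\to\infty).$$

By (4.5), the probability that the finitely many events $\mathcal E_{k_0}$ all hold tends to one as $T\to\infty$. Hence, with probability one, there is an integer $T$ for which $\mathcal E_k$ holds for all $k\ge k_0$ and all $\omega$. Then $r_k\ge\exp(-T\sigma^k)$ for $k\ge k_0$. The earlier indices are covered by (4.5), after increasing the constant. ∎

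## 5. The Optimal Order and the Speedup

**Theorem 5.1.** *For the class of functions satisfying Assumption 1.1, let $n,p\ge1$ and $m=\lfloor n/p\rfloor$. Then*

$$\tau_m\le\rho(n,p)\le\sigma_m.\tag{5.1}$$

*If $p$ divides neither $n+1$ nor $n+2$, then*

$$\rho(n,p)=\sigma_m.\tag{5.2}$$

*For all $p>n/2$,*

$$\rho(n,p)=\begin{cases}(1+\sqrt5)/2,&p=(n+1)/2,\\ \sqrt3,&n/2+1\le p\le n,\\ 2,&p\ge n+1.\end{cases}\tag{5.3}$$

*In (5.2) and (5.3), the optimal order is attained by a deterministic, globally convergent method that requires no problem constants.*

*Proof.* Apply Theorem 4.2(a) to an arbitrary $p$-processor method. By Fubini's theorem, there is a fixed realization of (4.1) for which the error bound holds for almost every seed. Thus $\rho(n,p)\le\sigma_m$.

The case $m=0$ now follows from the end of Section 3. For $m\ge1$, choice (I) is admissible because $n\le(m+1)p-1$. Theorem 3.2 then gives the lower bound in (5.1).

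If $m=1$ and $n\le2p-2$, choice (II) is admissible, so $\rho(n,p)=\sqrt3$. If $n=2p-1$, Theorem 4.2(b) shows that the order $\tau_1$ is optimal. This proves (5.3).

Finally, suppose that $p$ divides neither $n+1$ nor $n+2$. Then $n\le(m+1)p-3$. For $m\ge2$, this is exactly the admissibility condition for choice (III), which attains $\sigma_m$. The cases $m\le1$ have already been treated. ∎

The upper bounds also hold for approximations that a method reports without evaluating them. It suffices to regard each reported point as an alternative next query, and to take $J=2$ in Theorem 4.2.

**Corollary 5.2.** *As $n\to\infty$, uniformly for $1\le p\le n$, the speedup (1.2) satisfies*

$$\frac{S(n,p)}p=1-\frac{\ln p}{\ln n}+O\Big(\frac{\ln\ln n}{\ln n}\Big).$$

*For $p\ge n+1$, the speedup is independent of $p$ and equals $(\ln2+o(1))\,n/\ln n$.*

*Proof.* For $m\ge1$ put $x=\tau_m-1\in(0,1)$. Equation (1.3) gives

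$$mx/2\le m\ln\tau_m=\ln(1/x)\le mx.\tag{5.4}$$

Hence $C^{-1}/m\le x\le C\ln(m+1)/m$. It follows that $m\ln\tau_m=\ln m+O(\ln\ln n)$ for $1\le m\le n$. Since $\tau_m\le\rho(n,p)<\tau_{m-1}$, we obtain

$$(n/p)\ln\rho(n,p)=\ln(n/p)+O(\ln\ln n).$$

Dividing by the same relation for $p=1$ proves the first statement. The second follows from $\rho(n,p)=2$. ∎

To this leading order, the bound can also be reached by reusing one difference Hessian for many steps, as in the methods analysed by Brent [1]. The corollary shows that no other use of the processors improves the leading term.

We now return to multi-directional algorithms. At iteration $k$, a *selection method* forms $p$ lines through $x_k$, finds a trial point on each, and selects one trial point as $x_{k+1}$. The lines and trial points may depend measurably on the earlier selected indices, and on $f$ and $g$ at $x_1$ and along the previously selected lines. Each trial point may also depend on $f$ and $g$ along its own line. The rule that selects the index is arbitrary, and may even use $x^*$.

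This definition includes the algorithms of [16], with any choice of updating formulas and with exact or inexact searches performed separately on each line.

**Theorem 5.3.** *Let $n\ge3$, and consider a selection method with any fixed number $p$ of directions. There are a function satisfying Assumption 1.1 and a constant $C$ such that*

$$\|x_k-x^*\|\ge\exp(-C\tau_{n-2}^{\,k})\quad\text{for all }k.$$

*Even if a whole iteration is counted as one round, the worst-case asymptotic speedup of the method over Algorithm 2.2 on one processor is at most $n/(n-2)$.*

*Proof.* For $\omega\in\{1,\dots,p\}^{\mathbb N}$, force the method to select the indices $\omega_1,\omega_2,\dots$. Where its rules are undefined, let it stay at its current point and use any fixed direction. Take a fixed line through $x_1$ as the first query, and the selected lines as the following queries.

This defines a branching family of type (c) with $J=p$. Whatever the selection rule is, the actual run follows one of the branches. Theorem 4.2 therefore gives the error bound for almost every realization of (4.1).

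On one processor, Algorithm 2.2 with choice (I) attains the order $\tau_n$. By (5.4), $m\ln\tau_m=-\ln(\tau_m-1)$, which increases with $m$. Hence $\ln\tau_{n-2}/\ln\tau_n\le n/(n-2)$. ∎

## 6. Conclusions

For strongly convex functions with bounded, Lipschitz continuous Hessian, the optimal order of a $p$-processor method is $\sigma_{\lfloor n/p\rfloor}$ whenever $p$ divides neither $n+1$ nor $n+2$. It is also determined for every $p>n/2$. When $p\le n/2$ and $p$ divides $n+1$ or $n+2$, we have proved only the bounds (5.1), and the exact value is left open. These cases include $p=1$ and $p=2$ for large $n$.

The speedup comes from combining the gradients of all processors and from placing the evaluation points so that their affine hull passes very close to the minimizer. Selecting one of several line search results gives essentially no gain in worst-case order when $n$ is large.

These statements concern exact arithmetic and the limit of high accuracy in a fixed dimension. They do not conflict with the savings over the BFGS method reported in [12] at finite accuracy. The optimal parallel order for smoother classes of functions is not determined here.
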